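# A delay threshold for variable-metric adaptive gradient sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the Hessian approximation in the adaptive gradient sampling algorithm of Curtis and Que may know about the sample with which it is used. The published convergence theorem requires only uniform eigenvalue bounds. We show that it is false in this generality, and we find the delay that repairs it. Say that the approximations have lag $q$ if each is fixed before the last $q$ sample points are drawn. Consider locally Lipschitz functions on $\mathbb R^n$, $n\ge2$, that are continuously differentiable on an open set of full measure, and allow storage for at least $2n$ points. Then convergence is guaranteed for all uniformly positive definite, bounded approximations of lag $q$ and all line search constants if and only if $q\ge n$. The counterexample for lag $n-1$ uses extreme line search constants. For $n\ge4$ and lag $n-3$, every choice of parameters admits failure with probability arbitrarily close to one, on a convex piecewise linear function, with matrices arbitrarily close to the identity. For $n\ge 4$ and no lag, the storage needed to guarantee a small relative stationarity error $\delta$ is $(1/\delta)^{\Theta(n)}$. We also prove that, with storage $2n$, the LBFGS strategy of Curtis and Que does converge, because of its rule for skipping updates.

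**Keywords:** non-smooth optimization; gradient sampling; variable-metric methods; global convergence; counterexamples

**AMS Subject Classifications:** 65K05; 90C26; 90C30

## 1. Introduction

The gradient sampling (GS) algorithm of Burke, Lewis and Overton [3] minimizes a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$. Its search direction comes from the shortest vector in the convex hull of gradients at random points near the iterate. The convergence theory [3,10] rests on Carathéodory's theorem: $n+1$ well-placed points give a good direction, and random sampling eventually places them well.

The adaptive gradient sampling (AGS) algorithm of Curtis and Que [6] adds two features. It stores up to $p$ points but draws only $\bar p$ new ones per iteration, and it measures length with a variable matrix $H_k$. According to [6, Theorem 4.2], convergence is preserved whenever the eigenvalues of $H_k$ stay in a fixed positive interval. The survey [2, Section 4.4] repeats this. Three observations suggest a closer look.

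(1) Which points are well placed depends on the metric. The target set of [6, Lemma 4.7] is built from $H_k$, yet the proof of the theorem treats it as fixed.

(2) AGS chooses $H_k$ after the sample, and both strategies in [6] compute it from the sample. The target can therefore move in response to the points.

(3) Choosing $H_k$ at the start of the iteration does not remove this dependence, since most of the stored sample is old.

We therefore ask how long before its use the metric must be fixed. Say that $\{H_k\}$ has *lag* $q$ if each $H_k$ is determined before the last $q$ random points are drawn. With storage $p\ge2n$, lag $n$ suffices (Theorem 4.2). Lag $n-1$ does not, whatever the storage, if $n\ge2$ and the line search constants are chosen unfavourably (Theorem 3.2). For $n\ge4$, lag $n-3$ is insufficient for *every* choice of parameters, even if $\|H_k-I\|$ is arbitrarily small (Theorem 3.3). For example, the experiments in [6] use $n=50$, $p=100$ and $\bar p=5$. With those parameters, a delay of ten iterations makes every rule with such eigenvalue bounds safe, and a delay of nine does not.

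We also quantify what survives without a lag. For $n\ge4$, the worst stationarity error at a limit point, relative to the Lipschitz constant, lies between constant multiples of $p^{-4/(n-3)}$ and $p^{-1/n}$. The sample size $n+1$ is thus replaced by one that is exponential in $n$. The matrices in our counterexamples are designed to cause failure, and we do not claim that any published updating formula fails. Indeed, Corollary 4.7 establishes convergence for the LBFGS strategy of [6].

Section 2 describes the algorithm and states the threshold. Section 3 contains the counterexamples, Section 4 the convergence analysis, and Section 5 the remaining questions.

Our positive results follow the outline of Kiwiel [10], whose key projection lemma appears for a fixed non-Euclidean metric in [5,7]. Further variable-metric GS methods are studied in [5,7,8]. Correlation between a scaling and the current sample is a known cause of failure in stochastic gradient methods, where delay is a known remedy [11,12,16]. In AGS, by contrast, independence from the current batch is not enough. Our second example combines the jamming of feasible direction methods [14] with Gebken's observation that useful gradients may be sampled very rarely [9, Appendix A]. Failures of quasi-Newton methods without sampling on non-smooth convex functions are given in [1,15]. We know of no earlier counterexample for gradient sampling that is caused by a bounded metric.

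## 2. Algorithm description

Let $\mathbb B_r(x)$ be the closed Euclidean ball and $\bar\partial f$ the Clarke subdifferential [4]. A point $x$ is *stationary* if $0\in\bar\partial f(x)$. We use two assumptions throughout. The first includes the full-measure condition whose omission from the early literature is noted in [2].

**Assumption 2.1** *The function $f$ is locally Lipschitz, and continuously differentiable on an open set $\mathcal D\subset\mathbb R^n$ of full measure.*

**Assumption 2.2** *The matrices $H_k$ are symmetric, and $\underline\xi I\preceq H_k\preceq\bar\xi I$ for constants $\bar\xi\ge\underline\xi>0$.*

The parameters are integers $p\ge n+1$, $\bar p\in[1,p]$ and $\bar\imath\ge0$, constants $\psi,\eta,\kappa\in(0,1)$, and $\nu,\epsilon_0>0$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform in $\mathbb B_1(0)$, and put $t_k:=(k+1)\bar p$. The following is [6, Algorithm 2.1], with the subproblem in dual form and the sample kept as a list ordered by age.

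**Algorithm AGS.** Given $x_0\in\mathcal D$ and $X_{-1}=\emptyset$, repeat for $k=0,1,\dots$:

1. *(Sample)* Delete from $X_{k-1}$ the points outside $\mathbb B_{\epsilon_k}(x_k)$. Append $x_k$ if $k=0$ or $x_k\ne x_{k-1}$. Append the *random points* $w_t:=x_k+\epsilon_k\zeta_t$, $t_{k-1}<t\le t_k$. Delete the oldest entries other than $x_k$ until at most $p+1$ remain. The result is $X_k$, called *full* if it has $p+1$ entries.
2. *(Direction)* Choose $H_k$ and put $W_k:=H_k^{-1}$. Let $g_k$ minimize $g^TW_kg$ over $P_k:=\operatorname{conv}\nabla f(X_k)$, and put $d_k:=-W_kg_k$.
3. *(Radius)* If $\min\{\|d_k\|^2,d_k^TH_kd_k\}\le\nu\epsilon_k^2$, put $x_{k+1}:=x_k$ and $\epsilon_{k+1}:=\psi\epsilon_k$, and end the iteration. Otherwise put $\epsilon_{k+1}:=\epsilon_k$.
4. *(Line search)* Let $\alpha_k$ be the largest $\alpha=\kappa^i$, $i\ge0$, with
$$f(x_k+\alpha d_k)\le f(x_k)-\eta\alpha d_k^TH_kd_k.\tag{1}$$
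If $X_k$ is not full, try only $i\le\bar\imath$, and put $\alpha_k:=0$ if all trials fail.
5. *(Iterate)* Put $x_{k+1}:=x_k+\alpha_kd_k$ if this point is in $\mathcal D$. Otherwise take $x_{k+1}\in\mathcal D$ within $\min\{\alpha_k,\epsilon_k\}\|d_k\|$ of it, with $f(x_{k+1})\le f(x_k)-\eta\alpha_kd_k^TH_kd_k$.

We discard the null event that some random point is outside $\mathcal D$. Among the points of $P_k$, the vector $g_k$ is characterized by
$$g^Td_k\le g_k^Td_k=-d_k^TH_kd_k\quad\text{for all }g\in P_k.\tag{2}$$

A run *succeeds* if either $f(x_k)\to-\infty$, or $\epsilon_k\to0$ and all cluster points of $\{x_k\}$ are stationary. Success with probability one is the conclusion of [6, Theorem 4.2]. A run *stalls* at $x'$ with radius $\epsilon'$ if $x_k\to x'$ and $\epsilon_k=\epsilon'$ for all large $k$.

Let $\mathcal F_t$ be generated by $\zeta_1,\dots,\zeta_t$ and any auxiliary randomness independent of all the $\zeta_i$, with $\mathcal F_t:=\mathcal F_0$ for $t<0$. All choices in iteration $k$ are $\mathcal F_{t_k}$-measurable. The sequence $\{H_k\}$ has **lag** $q$ if every $H_k$ is $\mathcal F_{t_k-q}$-measurable. Thus [6] allows lag zero, and matrices chosen before step 1 have lag $\bar p$. A sequence of lag $q$ also has every smaller lag.

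Theorems 3.2 and 4.2 together give our main result.

**Theorem 2.3** *Let $n\ge2$, and fix $p,\bar p$ with $p\ge2n$ or $\bar p\ge n+1$. The following are equivalent.*

(a) *AGS succeeds with probability one for every $f$ satisfying Assumption 2.1, every $x_0\in\mathcal D$, all values of the other parameters, and every $\{H_k\}$ of lag $q$ satisfying Assumption 2.2.*

(b) *$q\ge n$.*

We need two facts about the sample list. First, put
$$k^-:=\max\{0,k-q\},\qquad N:=p+(q+1)\bar p.$$
Let $O_k$ consist of the random points in $X_{k^--1}$ and the points $w_t$ with $t_{k^--1}<t\le t_k-q$. Then $x_{k^-}$ and $O_k$ are $\mathcal F_{t_k-q}$-measurable, and
$$|O_k|\le N,\qquad\text{at most $q$ random points of $X_k$ are outside $O_k$.}\tag{3}$$
The second fact accounts for old iterates, which also occupy storage.

**Lemma 2.4** *Suppose $t_k\ge p$, and let $w_{t_k-p+1}$ be drawn in iteration $j$. Suppose that $w_{t_k-p+1},\dots,w_{t_k}$ and $x_j,\dots,x_k$ lie in $\mathbb B_{\epsilon_i}(x_i)$ for $j\le i\le k$. Then $X_k$ is full, contains only such points, and includes the last $\max\{\bar p,\lfloor p/2\rfloor+1\}$ random points.*

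*Proof* Consider the $p$ youngest entries appended through iteration $k$, other than the entry of $x_k$. They are among the listed points, so none is deleted for its distance. None is deleted for its age, since that requires $p$ younger entries besides the current iterate, and $x_k$ is the current iterate from the moment it is appended. Read from the youngest, these entries begin with at least $\max\{\bar p,2\}$ random points, and no two iterates are adjacent. ∎

## 3. Hessian approximation strategies that cause failure

Both constructions use the metric to point at a face of a polytope that the old sample has missed. The new points are too few to span that face.

Write $x=(y,z)\in\mathbb R\times\mathbb R^{n-1}$ and $e_1=(1,0)$. Replacing $(f,x_0,\epsilon_0)$ by $(c^2f(\cdot/c),cx_0,c\epsilon_0)$ multiplies by $c$ the iterates of any run that needs no perturbation in step 5. It preserves ratios of gradient norms. We may therefore assume that
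$$\epsilon:=\epsilon_0\le1,\qquad\nu\epsilon^2<1/4.$$
Among countably many admissible choices we always take the first in a fixed enumeration, which makes our rules measurable.

A *$\theta$-net* is a finite set of unit vectors that has a point within distance $\theta$ of every unit vector. Radii of spherical caps are Euclidean distances.

**Lemma 3.1** *Let $U$ be a $\theta$-net in $\mathbb R^m$, where $m\ge2$ and $\theta\le1/2$.*

(a) *The polytope $\operatorname{conv}U$ contains $\mathbb B_{1-\theta^2/2}(0)$.*

(b) *For every unit vector $u^*$, some facet has its outer unit normal within $\theta$ of $u^*$ and its vertices within $2\theta$ of $u^*$.*

(c) *Every facet $\Phi$ contains a point $c_\Phi$ such that any $V\subset U$ with $c_\Phi\in\operatorname{conv}V$ includes at least $m$ vertices of $\Phi$.*

*Proof* Two unit vectors are within $\theta$ exactly when their inner product is at least $1-\theta^2/2$. This bounds the support function of $U$ from below and gives (a). For (b), take a facet met by the ray through $u^*$. By (a), its normal has inner product at least $1-\theta^2/2$ with $u^*$ and with each of its vertices. For (c), choose $c_\Phi\in\Phi$ outside the convex hulls of all sets of at most $m-1$ points of $U$; these have smaller dimension than $\Phi$. A convex combination lying in the face $\Phi$ uses only points of $\Phi$. ∎

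### 3.1 *A strategy of lag $n-1$*

**Theorem 3.2** *Fix $n\ge2$, $p$ and $\bar p$. There is $\eta_0<1$ such that the following holds for every $\eta\in(\eta_0,1)$, every sufficiently small $\kappa$ (depending on $\eta$), and all values of the other parameters. There are a convex, coercive, piecewise linear $f$, a non-empty open set $\mathcal O$, and a rule of lag $n-1$ satisfying Assumption 2.2 such that, for almost every $x_0\in\mathcal O$, AGS stalls at a non-stationary point with probability one.*

*Proof* Put $q=n-1$.

*The objective.* For small $\theta\le1/2$, a $\theta$-net $U$ in $\mathbb R^n$ has the following property.

(∗) For every $\hat b\in\mathbb R^{n-1}$ with $\|\hat b\|\le4$ and every $V\subset U$ with $|V|\le N$, some facet $\Phi$ is disjoint from $V$, has only vertices with negative first coordinate, and has an outer normal $(-1,b)$ with $\|b-\hat b\|\le1/2$.

Indeed, there is $r>0$, independent of $\hat b$, such that every unit vector within $3r$ of the normalization of $(-1,\hat b)$ is a positive multiple of some $(-1,b)$ with $\|b-\hat b\|\le1/2$. Take $\theta\le r$ so small that $N$ caps of radius $2\theta$ cannot cover a cap of radius $r$. Then apply Lemma 3.1(b) to an uncovered point.

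For $\delta\in(0,1/3]$, define
$$f(x):=\max\Big\{y+\delta\max_{u\in U}u^Tx,\ \|x\|_\infty-10\Big\},\qquad C:=e_1+\delta\operatorname{conv}U.$$
On $\mathbb B_3(0)$ the second term is inactive. All subgradients there lie in $C$, which does not contain the origin.

*The matrices.* For each facet $\Phi$ with an outer normal $(-1,b)$, $\|b\|\le5$, put $a:=(1,-b)$, $g_\Phi:=e_1+\delta c_\Phi$ and
$$W_\Phi:=I-\frac{g_\Phi g_\Phi^T}{\|g_\Phi\|^2}+\frac{aa^T}{a^Tg_\Phi}.$$
As $\delta\to0$, this tends to $I-e_1e_1^T+aa^T\succ0$, which maps $e_1$ to $a$. Fix $\delta$ so small that, for all these facets and all $g\in C$, we have $W_\Phi\succ0$ and
$$g^TW_\Phi g\ge\tfrac12,\qquad-W_\Phi g=\lambda(-1,b')\ \text{ with }\ \lambda\in[\tfrac12,2],\ \|b'-b\|\le\tfrac12.\tag{4}$$

The vector $W_\Phi g_\Phi=a$ is an inner normal to $C$ at $g_\Phi$. Hence $g_\Phi$ is the unique point of least $W_\Phi$-norm in $C$. If a set $e_1+\delta\operatorname{conv}V$, $\emptyset\ne V\subset U$, omits $g_\Phi$, then its point $g$ of least $W_\Phi$-norm has strictly larger norm. There are finitely many pairs $(\Phi,V)$, so the Cauchy–Schwarz inequality gives one $\eta_0\in(0,1)$ with
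$$g_\Phi^TW_\Phi g\le\eta_0\,g^TW_\Phi g\tag{5}$$
in all such cases. Let $\eta\in(\eta_0,1)$, $c:=1/(100n)$ and $\kappa\le c(\eta-\eta_0)/8$.

Put $Q:=\{(y,z):\|z\|\le y,\ 0<y<1\}$ and $\mathcal O:=\operatorname{int}Q$. In iteration $k$, write $x_{k^-}=(\hat y,\hat z)$. If this point is not in $Q$, take $W_k=I$. Otherwise apply (∗) with
$$\hat b=-4\hat z/\hat y,\qquad V=\{u\in U:e_1+\delta u\in\nabla f(O_k)\}.$$
Choose a rational $\mu\in[1,1/\kappa]$ such that $\mu\kappa^i\in(c\hat y/4,c\hat y/2)$ for some integer $i$, and put $W_k:=\mu W_\Phi$. This rule has lag $n-1$ and satisfies Assumption 2.2.

All possible steps $\alpha_kd_k$ belong to a countable set independent of $x_0$. For almost every $x_0$, adding any finite sum of them to $x_0$ gives a point of $\mathcal D$. Fix such an $x_0\in\mathcal O$. Then step 5 never perturbs an iterate.

*The iterates.* We prove by induction that $x_k\in Q$, that the radius is not reduced, and that
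$$x_{k+1}-x_k=\beta_k(-1,b_k),\qquad0\le\beta_k\le2cy_k,\quad\|b_k\|\le5.\tag{6}$$
Assume $x_0,\dots,x_k\in Q$ and that (6) holds for earlier indices. Since $k-k^-<n$, we have $0\le\hat y-y_k\le\hat y/50$ and $\|z_k-\hat z\|\le\hat y/10$. Therefore
$$\|z_k/y_k-\hat z/\hat y\|\le\tfrac1{50}+\tfrac1{10}<\tfrac14.\tag{7}$$

At an iterate $x\in Q$, the active $u\in U$ is within $\theta$ of $x/\|x\|$. Its first coordinate is positive, so it is not a vertex of $\Phi$. By (3), the sample supplies at most $n-1$ vertices of $\Phi$. Thus $g_\Phi\notin P_k$, and (5) applies to $g_k$.

By (4), $\|d_k\|\ge1/2$ and $d_k^TH_kd_k\ge\mu/2$, so the radius is not reduced. Since $f(x_k)-g_\Phi^Tx_k\le2\delta\|x_k\|\le\hat y$, we have
$$f(x_k+\alpha d_k)\ge g_\Phi^T(x_k+\alpha d_k)\ge f(x_k)-\hat y-\eta_0\alpha d_k^TH_kd_k.$$
Hence (1) forces
$$\alpha\mu\le\frac{2\hat y}{\eta-\eta_0}\le\frac{c\hat y}{4\kappa}<\mu\kappa^{i-1}.$$
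As $\alpha_k$ is zero or a power of $\kappa$, it follows that $\alpha_k\mu<c\hat y/2$. Now (4) gives $\beta_k\le c\hat y\le2cy_k$ and $\|b_k-\hat b\|\le1$, which proves (6). By (7), $\|b_k+4z_k/y_k\|\le2$, so
$$\|z_{k+1}\|\le(1-4\beta_k/y_k)\|z_k\|+2\beta_k\le y_k-2\beta_k\le y_{k+1}.$$
Thus $x_{k+1}\in Q$, completing the induction.

Finally, $\sum\beta_k\le y_0$. The iterates therefore converge to a point of $\operatorname{cl}Q$, and no such point is stationary. ∎

### 3.2 *A strategy close to the identity*

The preceding example needs a large $\eta$ and a small $\kappa$. The next one has no such restrictions.

**Theorem 3.3** *Let $n\ge4$, $0\le q\le n-3$ and $\tau,\pi_0\in(0,1)$, and fix any parameters for AGS. There are a convex, coercive, piecewise linear $f$, a non-empty open set $\mathcal O$, and a rule of lag $q$ with $\|H_k-I\|\le\tau$ such that, for every $x_0\in\mathcal O$, AGS stalls at a non-stationary point $x'$ with probability at least $1-\pi_0$. If $q=0$, then on this event*
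$$\operatorname{dist}(0,\bar\partial f(x'))\ge c\,L\,p^{-4/(n-3)},\tag{8}$$
*where $L$ is the global Lipschitz constant of $f$ and $c>0$ depends only on $\tau$ and $\kappa$.*

Near the origin, $f$ will equal $y$ plus a penalty for $z$ leaving a polyhedral cone. The gradients of the walls of this cone are sampled rarely. When none is stored, the metric steers $z$ towards the apex. Otherwise it steers into a wall that the sample has missed.

Put $\theta:=\frac12N^{-1/(n-3)}$. Let $U$ be a maximal set of unit vectors in $\mathbb R^{n-2}$ with mutual distances at least $\theta$. It is a $\theta$-net. Define
$$A:=\{(1,2u):u\in U\}\subset\mathbb R^{n-1},\qquad h(z):=\max_{a\in A}a^Tz,$$
$$|z|_A:=\max_{a\in A}|a^Tz|,\qquad K:=\{z:h(z)<0\}.$$
Write $z=(s,\bar z)$. Lemma 3.1(a) gives $h(z)\ge s+\frac74\|\bar z\|$ and $\operatorname{cone}A\supset\{\|\bar z\|\le\frac74s\}$. Also $\|a\|\le3$ for $a\in A$. Consequently $\|z\|\le|z|_A\le3\|z\|$, and
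$$-z\in\operatorname{int}\operatorname{cone}A,\quad h(-z)\ge\|z\|\qquad\text{for }0\ne z\in\operatorname{cl}K.\tag{9}$$

For $S\subset A$, let $v(b,S)$ be the projection of $b$ onto the cone $\{v:a^Tv\le0\text{ for all }a\in S\}$. This vector $v$ satisfies
$$b-v\in\operatorname{cone}S,\qquad b^Tv=\|v\|^2.\tag{10}$$
For $z\in K$, define the exit time $T(z,v):=\sup\{\beta\ge0:z+\beta v\in K\}$. Call $(z,v)$ *$M$-blocked* if $T:=T(z,v)\le M\|z\|$ and
$$h(z+\beta v)\ge(\beta-T)/M\quad\text{for all }\beta\ge T.$$

The next lemma supplies the steering vectors.

**Lemma 3.4** *There is $M\ge1$ such that to every $\hat z\in K$ and $\hat S\subset A$ with $|\hat S|\le N$ one can measurably assign a vector $b$, $\|b\|\le3$, with the following properties.*

(a) *The pair $(z,v(b,S))$ is $M$-blocked whenever $S\subset A$, $|S\setminus\hat S|\le q$ and $z\in K$. For $q=0$, this is asserted only for $z=\hat z$.*

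(b) *If $\hat S=\emptyset$ and $T=T(\hat z,b)$, then $\|\hat z+\beta b\|\le(1-\kappa/2)\|\hat z\|$ for all $\beta\in[\kappa T,T]$.*

*For $q=0$, one can take $M=3/\theta^2$, and $v(b,S)=b$ in (a).*

*Proof* We begin with two observations. First, suppose that $h(v)>0$ and that all positive numbers $a^Tv$, $a\in A$, are at least $3/M$. Then $(z,v)$ is $M$-blocked for every $z\in K$, as one sees from the first wall met by the ray.

Second, a cap of radius $r\le1$ in the unit sphere of $\mathbb R^m$, $m\ge2$, has relative measure at most $r^{m-1}/2$. Indeed, if its angular radius is $\varphi$, this measure is $F(\sin\varphi)/(2F(1))$, where
$$F(s):=\int_0^s\frac{\lambda^{m-2}}{\sqrt{1-\lambda^2}}\,d\lambda\le s^{m-1}F(1).$$
By the choice of $\theta$, some unit vector $u^*$ is therefore farther than $2\theta$ from every $u$ with $(1,2u)\in\hat S$.

*Case 1: $q=0$.* If $\hat S\ne\emptyset$, take $u\in U$ within $\theta$ of $u^*$ and put $b:=(\theta^2-2,u)$. Then $a^Tb=\theta^2$ for $a=(1,2u)\notin\hat S$, and $a^Tb\le0$ for every other $a\in A$. Thus $v(b,S)=b$, and the first observation gives (a).

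If $\hat S=\emptyset$, put $b:=-\hat z/\|\hat z\|$. Then $T=\|\hat z\|$, and (a) and (b) follow from (9).

*Case 2: $q\ge1$.* We choose $b$ from a fixed finite set so that $b\in\operatorname{cone}A\setminus\operatorname{cone}S$ for all $S$ in (a). Then (10) gives $v\ne0$ and $b^Tv>0$, so $h(v)>0$. Only finitely many $v$ occur, so the first observation gives (a) for some $M$.

If $\hat S\ne\emptyset$, let $\Phi$ be the facet that Lemma 3.1(b) assigns to $u^*$, and put $b:=(1,2c_\Phi)$. To generate $b$ requires $n-2$ vertices of $\Phi$, whereas $S$ supplies at most $q\le n-3$.

Now let $\hat S=\emptyset$. By homogeneity, assume $\|\hat z\|=1$. For each unit $e\in\operatorname{cl}K$, the conditions
$$b\in\operatorname{int}\operatorname{cone}A,\qquad e+b\in K,\qquad\|e+b\|<1/11$$
define a non-empty open set of vectors $b$, by (9). Choose one outside the span of any $q$ elements of $A$. It also works for nearby $e$, so by compactness finitely many vectors serve all $e$. Use one that serves $\hat z$.

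We have $\hat z+\beta b=(1-\beta)\hat z+\beta(\hat z+b)$. This lies in $K$ for $0\le\beta\le1$. For $\beta\ge1$, (9) gives $h(\hat z+\beta b)\ge\beta-1-3\beta/11$. Hence $1\le T\le11/8$. For $\kappa\le\beta\le11/8$,
$$\|\hat z+\beta b\|\le|1-\beta|+\beta/11\le1-\kappa/2,$$
which proves (b). ∎

We now define the objective. Put $J:=1$ if $q=0$, and $J:=(2^{|A|}+1)^{q+1}$ otherwise. Set
$$\omega:=\min\Big\{\tau,\ \frac16\Big(\frac{\kappa}{8N\log(8M)}\Big)^{1/(n-1)}\Big\},\qquad\sigma:=\frac\omega{18},\qquad\rho:=\min\Big\{\frac\omega{10},\frac{(6\omega)^{n-1}}{2n}\Big\},$$
$$\delta:=\frac{\min\{\log(1+\tau/2),\log(1/\kappa)\}}{2J},\qquad R:=\frac{4M}{\sigma\delta},$$
and
$$f(y,z):=\max\Big\{y+R\max\{0,\ h(z),\ 2|z|_A+\omega(y-\epsilon)\},\ -y-10\Big\}.\tag{11}$$
This function is convex, coercive and piecewise linear. It equals $y$ on the open set
$$\Omega:=\{x=(y,z):z\in K,\ \|x\|<\rho\epsilon\}.$$
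In $\mathbb B_2(0)$, every gradient is $e_1$, a *wall gradient* $(1,Ra)$, or an *outer gradient* $(1+R\omega,\pm2Ra)$, where $a\in A$.

The matrices are defined by
$$d^TH_kd:=\mu_k^{-1}\big[(d_y+\sigma b_k^Td_z)^2+\|d_z\|^2\big],\qquad d=(d_y,d_z),\tag{12}$$
with $\|b_k\|\le3$ and $1\le\mu_k\le1+\tau/2$. Thus $\|H_k-I\|\le3\sigma+9\sigma^2+\tau/2\le\tau$.

Since the rule may not know $x_k$, it considers all possible outcomes of the last $q$ iterations. For $z\in K$ and $S\subset A$, let $v=v(b_j,S)$ and define $Z_j(z,S):=z+\beta v$, where $\beta$ is the largest number $\sigma\mu_j\kappa^i$, $i\in\mathbb Z$, that is less than $T(z,v)$. If $T(z,v)=\infty$, put $Z_j(z,S):=z$.

If $x_{k^-}\notin\Omega$, take $b_k=0$ and $\mu_k=1$. Otherwise proceed as follows.

- Starting at $z_{k^-}$, apply for each $j=k^-,\dots,k-1$ either the identity or some $Z_j(\cdot,S)$. Call the results *candidates*. Let $\hat z$ be the candidate obtained by using $Z_j(\cdot,\emptyset)$ every time.
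- Put $\hat S:=\{a\in A:(1,Ra)\in\nabla f(O_k)\}$, and take $b_k$ from Lemma 3.4.
- Consider the exit times $T(z,v(b_k,S))$ for candidates $z$ and sets $S$ with $|S\setminus\hat S|\le q$. There are at most $J$ of them. Choose a rational $\mu_k\in[1,e^{2J\delta}]$ such that, for each such $T$,
$$\sigma\mu_k\kappa^i\notin[T,(1+\delta)T]\quad\text{for all }i\in\mathbb Z.\tag{13}$$

The last choice is possible. The variable $\log\mu_k$ ranges over an interval of length $2J\delta\le\log(1/\kappa)$, and each $T$ excludes a closed subset of measure at most $\delta$. The rule has lag $q$.

**Lemma 3.5** *Put $S_j:=\{a\in A:(1,Ra)\in\nabla f(X_j)\}$. Suppose that $x_0,\dots,x_k\in\Omega$, that $\epsilon_k=\epsilon$, that $z_{j+1}\in\{z_j,Z_j(z_j,S_j)\}$ for $j<k$, and that*
$$\|x_k\|+3M\|z_k\|/\sigma<\rho\epsilon.\tag{14}$$
*Then $\epsilon_{k+1}=\epsilon$ and $x_{k+1}\in\Omega$. Either $z_{k+1}=Z_k(z_k,S_k)$, or $X_k$ is not full and $x_{k+1}=x_k$. Moreover,*
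$$\|x_{k+1}-x_k\|\le3M\|z_k\|/\sigma,\qquad\|z_{k+1}\|\le4M\|z_k\|.$$

*Proof* Write $b=b_k$, $\mu=\mu_k$ and $v=v(b,S_k)$. We claim that $g_k=g$ and $d_k=d$, where
$$g:=(1,\sigma(b-v)),\qquad d:=\mu(-1-\sigma^2\|v\|^2,\ \sigma v).$$
By (10) and (12), $H_kd=-g$ and $g^Td=d_y$. The vector $\sigma(b-v)$ is a non-negative combination of elements of $S_k$. The coefficients sum to its first coordinate, which is at most $3\sigma\le R$. Since $e_1=\nabla f(x_k)\in P_k$, we get $g\in P_k$.

It remains to check (2). We have $e_1^Td=d_y$, and $(1,Ra)^Td\le d_y$ for $a\in S_k$. For an outer gradient,
$$(1+R\omega,\pm2Ra)^Td\le d_y+R\mu(-\omega+18\sigma)=d_y.$$
This proves the claim. In particular $\|d_k\|\ge1$ and $d_k^TH_kd_k=-d_y\ge1$, so the radius is unchanged.

The vector $z_k$ is a candidate, and $|S_k\setminus\hat S|\le q$ by (3). Hence $(z_k,v)$ is $M$-blocked, and (13) holds for $T=T(z_k,v)$. Describe a trial step by $\beta:=\sigma\mu\alpha$. It changes $z$ by $\beta v$, lowers $y$ by at most $2\beta/\sigma$, and has length at most $3\beta/\sigma$.

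If $\beta<T$, the trial point is in $\Omega$ by (14). Then $f$ decreases by $\alpha d_k^TH_kd_k$, and (1) holds. If $\beta>(1+\delta)T$, then
$$Rh(z_k+\beta v)\ge\frac{R\delta\beta}{(1+\delta)M}\ge\frac{2\beta}\sigma.$$
So $f$ does not decrease, and (1) fails. By (13), there are no other trials.

The first trial has $\beta\ge\sigma>M\|z_k\|\ge T$, again by (14). The search therefore returns the largest trial value below $T$, unless it is cut short because $X_k$ is not full. The two bounds follow from $\beta\le M\|z_k\|$ and $\|v\|\le3$. ∎

*Proof of Theorem 3.3* Call $\zeta=(\zeta_y,\zeta_z)$ *ordinary* if $\|\zeta\|\le1-2\rho$ and $\|\zeta_z\|\ge3\omega$. The set $\{\|\zeta_z\|<3\omega\}$ meets the unit ball inside a cylinder of height two. Comparing this cylinder with the double cone inscribed in the ball gives
$$\Pr(\zeta\text{ is not ordinary})\le2n\rho+n(3\omega)^{n-1}\le2(6\omega)^{n-1}\le\frac{\kappa}{4N\log(8M)}.\tag{15}$$

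Suppose $x\in\Omega$, $\zeta$ is ordinary and $w=x+\epsilon\zeta$. Then $w$ is within $\epsilon$ of every point of $\Omega$. Also $|w_y|<\epsilon$ and $\|w_z\|>2\omega\epsilon$, so
$$2|w_z|_A+\omega(w_y-\epsilon)>|w_z|_A\ge\max\{0,h(w_z)\}.$$
Hence the gradient at $w$ is an outer gradient.

Call iteration $k$ *clean* if $t_k\ge N$ and $\zeta_{t_k-N+1},\dots,\zeta_{t_k}$ are ordinary. Put $\Lambda_k:=1-\kappa/2$ for clean $k$, and $\Lambda_k:=4M$ otherwise. Under the hypotheses of Lemma 3.5,
$$\|z_{k+1}\|\le\Lambda_k\|z_k\|.\tag{16}$$
Only the clean case needs proof. In that case Lemma 2.4 shows that $X_{k^--1},\dots,X_k$ are full and that all their random points come from ordinary $\zeta_t$. Therefore $\hat S$ and $S_{k^-},\dots,S_k$ are empty, none of iterations $k^-,\dots,k$ takes a null step, and $\hat z=z_k$. The accepted $\beta$ lies in $[\kappa T,T)$, so Lemma 3.4(b) gives (16).

The variables $\Lambda_k$ depend only on the $\zeta_t$. For large $k$ they are identically distributed, and (15) gives
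$$\mathbb E\log\Lambda_k\le-\frac\kappa2+\frac{\kappa}{4\log(8M)}\log(8M)=-\frac\kappa4.$$
They split into finitely many subsequences, each consisting of independent variables. By the strong law of large numbers,
$$\Sigma:=\sum_{k\ge0}\prod_{j<k}\Lambda_j<\infty\quad\text{almost surely.}$$

Choose $r>0$ such that $r(1+3M\Sigma/\sigma)<\rho\epsilon$ with probability at least $1-\pi_0$. Put $\mathcal O:=\{x\in\Omega:\|x\|<r\}$ and let $x_0\in\mathcal O$. On this event, Lemma 3.5 and (16) apply for all $k$ by induction, because
$$\|x_k\|+\frac{3M}\sigma\|z_k\|\le\|x_0\|+\frac{3M}\sigma\sum_{j\le k}\|z_j\|\le\|x_0\|\Big(1+\frac{3M\Sigma}\sigma\Big)<\rho\epsilon.$$
The radius is constant and the path has finite length, so the run stalls at some $x'\in\operatorname{cl}\Omega$. Every subgradient there has first coordinate at least one. Thus $\operatorname{dist}(0,\bar\partial f(x'))\ge1$.

Finally, let $q=0$. Then $6\le N\le2p$ and $M=12N^{2/(n-3)}$, so $\log(8M)\le2N$. Hence $1/\omega\le(1/\tau+96/\kappa)N^{2/(n-3)}$. Since $J=1$, the number $\delta$ depends only on $\tau$ and $\kappa$. From (11),
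$$L\le8R=\frac{576M}{\omega\delta}\le C(\tau,\kappa)\,p^{4/(n-3)},$$
which proves (8). ∎

## 4. Global convergence analysis

Assumptions 2.1 and 2.2 hold throughout this section. A lag is needed only up to a scalar factor, and only when the sample is tightly clustered. The following condition makes this precise. It holds for every sequence of lag $n$, with $\hat H_k=H_k$.

**Assumption 4.1** *There is a sequence $\{\hat H_k\}$ of lag $n$, satisfying Assumption 2.2, with the following property. For every $x'$ and $\epsilon'>0$ there is $r>0$ such that $H_k$ is a positive multiple of $\hat H_k$ whenever $\epsilon_k=\epsilon'$ and $X_k\subset\mathbb B_r(x')$.*

We prove two results.

**Theorem 4.2** *Suppose that Assumption 4.1 holds and that $p\ge2n$ or $\bar p\ge n+1$. Then AGS succeeds with probability one.*

**Theorem 4.3** *Without any lag, AGS almost surely either succeeds or stalls at a point $x'$ with*
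$$\operatorname{dist}(0,\bar\partial f(x'))\le\frac{3\sqrt{\bar\xi/\underline\xi}}{1-\eta}\,L\,(2/p)^{1/n},\tag{17}$$
*where $L$ is any Lipschitz constant of $f$ near $x'$.*

For a given $x'$, write
$$D_r:=\mathcal D\cap\operatorname{int}\mathbb B_r(x'),\qquad C_r:=\operatorname{conv}\operatorname{cl}\nabla f(D_r).$$
Because $\mathcal D$ has full measure, $\bar\partial f(x)\subset C_r$ whenever $\|x-x'\|<r$, and the compact sets $C_r$ decrease to $\bar\partial f(x')$ as $r\downarrow0$ [4, Theorem 2.5.1].

Our first lemma is the deterministic part of the arguments in [6,10], which is unaffected by the choice of metric.

**Lemma 4.4** *Every run either succeeds or stalls. If it stalls, then $\alpha_k\to0$.*

*Proof* We may assume that $\{f(x_k)\}$ is bounded below. Since step 5 gives $\|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|$, summing the decreases in $f$ yields
$$\sum\alpha_kd_k^TH_kd_k<\infty,\qquad\sum\|x_{k+1}-x_k\|\|d_k\|<\infty,$$
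with sums over the iterations that reach step 4. If the radius is eventually constant, step 3 bounds $\|d_k\|$ and $d_k^TH_kd_k$ away from zero. Then $\{x_k\}$ converges and $\alpha_k\to0$.

Otherwise $\epsilon_k\to0$. Suppose $x'$ is a non-stationary cluster point, and choose $r$ with $0\notin C_{2r}$. For large $k$ with $\|x_k-x'\|<r$, we have $\|d_k\|\ge\operatorname{dist}(0,C_{2r})/\bar\xi$. The steps starting in this ball therefore have finite total length. As the iterates enter $\mathbb B_{r/2}(x')$ infinitely often, they eventually stay in the ball. Step 3 then stops reducing the radius, a contradiction. ∎

**Lemma 4.5** *Suppose a run stalls at $x'$, and let $r>0$. There are only finitely many $k$ for which $X_k$ is full and*
$$g^Td_k\le-\eta\,d_k^TH_kd_k\quad\text{for all }g\in C_r.\tag{18}$$

*Proof* Suppose (18) holds and $\|x_k-x'\|<r/2$. If $\alpha\|d_k\|\le r/2$, Lebourg's mean value theorem [4, Theorem 2.3.7] gives $f(x_k+\alpha d_k)-f(x_k)=\alpha g^Td_k$ for some $g\in C_r$, so (1) holds. The directions are bounded. Along such iterations with full samples, $\alpha_k$ is therefore bounded away from zero. Now apply Lemma 4.4. ∎

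The next lemma states exactly which targets the sample is certain to hit.

**Lemma 4.6** *Fix open balls $B_1,\dots,B_m$ and events $E_k\in\mathcal F_{t_k-m}$. Almost surely, the following implication holds. If the run stalls at $x'$ with radius $\epsilon'$, all $B_i$ lie in $\mathbb B_{\epsilon'/2}(x')$, and $E_k$ occurs infinitely often, then for infinitely many $k$ both $E_k$ occurs and $w_{t_k-m+i}\in B_i$ for $i=1,\dots,m$.*

*Proof* We use Lévy's extension of the Borel–Cantelli lemma [13, Section 12.15]: events $G_t\in\mathcal F_t$ occur infinitely often almost surely on $\{\sum_t\Pr(G_t\mid\mathcal F_{t-1})=\infty\}$. On the runs described, for large $k$,
$$\Pr\big(E_k\cap\{w_{t_k-m+1}\in B_1\}\mid\mathcal F_{t_k-m}\big)=\mathbf 1_{E_k}\frac{\operatorname{vol}B_1}{\operatorname{vol}\mathbb B_{\epsilon'}(0)}.$$
These intersections therefore occur infinitely often. They belong to $\mathcal F_{t_k-m+1}$, so the argument can be repeated for $B_2,\dots,B_m$. ∎

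We apply this lemma only to balls with rational centres and radii, and to events built from such balls and a countable base of open sets of matrices. One null set covers all these applications. The balls and open sets may thus be chosen after the run is known.

*Proof of Theorem 4.2* By Lemma 4.4, it suffices to exclude a run, outside this null set, that stalls at $x'$ with radius $\epsilon'$. Take $r\le\epsilon'/2$ as in Assumption 4.1. If $k$ is large and the last $p$ random points lie in $D_r$, then Lemma 2.4 applies. In that case $X_k$ is full, lies in $D_r$, and includes the last $n+1$ random points.

*Case 1: $0\in C_r$.* Let $\delta>0$ satisfy $\delta^2/\underline\xi\le\nu\epsilon'^2$. By Carathéodory's theorem and the continuity of $\nabla f$ on $\mathcal D$, there are $n+1$ rational balls in $D_r$ such that, for any choice of one point from each, the convex hull of the gradients comes within $\delta$ of the origin. Precede them by $p-n-1$ further balls in $D_r$. Lemma 4.6, with $E_k$ the sure event, gives infinitely many $k$ with
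$$d_k^TH_kd_k=g_k^TW_kg_k\le\delta^2/\underline\xi.$$
Each of them reduces the radius, a contradiction.

*Case 2: $0\notin C_r$.* Fix a rational ball $B_0\subset D_r$. By Lemma 4.6, the events
$$E_k^0:=\{w_t\in B_0\text{ for }t_k-p<t\le t_k-n\}$$
occur infinitely often. Let $\hat H$ be a cluster point of $\hat H_k$ along those indices, and let $g^*$ minimize $g^T\hat H^{-1}g$ over $C_r$. Then
$$g^T\hat H^{-1}g^*\ge g^{*T}\hat H^{-1}g^*>0\quad\text{for all }g\in C_r.\tag{19}$$

We claim that there are a basic neighbourhood $\mathcal V$ of $\hat H$ and $\delta>0$ such that (18) holds whenever
$$\hat H_k\in\mathcal V,\qquad\epsilon_k=\epsilon',\qquad X_k\subset D_r,\qquad\operatorname{dist}(g^*,P_k)<\delta.\tag{20}$$
To see this, consider any matrices $H^j\to\hat H$ and compact convex sets $P^j\subset C_r$ with $\operatorname{dist}(g^*,P^j)\to0$. Let $g^j$ minimize $g^T(H^j)^{-1}g$ over $P^j$. Every cluster point of $\{g^j\}$ minimizes $g^T\hat H^{-1}g$ over $C_r$, so $g^j\to g^*$. By (19) and $\eta<1$, for large $j$,
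$$g^T(H^j)^{-1}g^j\ge\eta\,(g^j)^T(H^j)^{-1}g^j\quad\text{for all }g\in C_r.$$
Neither the minimizer nor this inequality changes when the matrix is multiplied by a positive scalar. The claim follows from Assumption 4.1.

By (19), $g^*$ lies in a supporting hyperplane of $C_r$. Carathéodory's theorem in that hyperplane expresses $g^*$ as a convex combination of $n$ points of $\operatorname{cl}\nabla f(D_r)$. Hence there are rational balls $B_1,\dots,B_n\subset D_r$ such that $\operatorname{dist}(g^*,P_k)<\delta$ whenever $X_k$ meets them all.

The events $E_k:=E_k^0\cap\{\hat H_k\in\mathcal V\}$ occur infinitely often. Because $\{\hat H_k\}$ has lag $n$, they belong to $\mathcal F_{t_k-n}$. Lemma 4.6 now gives infinitely many full samples satisfying (20), contradicting Lemma 4.5. ∎

Without a lag, we instead cover the whole set of gradients.

*Proof of Theorem 4.3* Put $\chi:=\bar\xi/\underline\xi$ and $\rho:=3L(2/p)^{1/n}$. Suppose a run outside the null set stalls at $x'$ with radius $\epsilon'$ and violates (17). Choose $r\le\epsilon'/2$ and $\rho'>\rho$ such that $C_r\subset\mathbb B_L(0)$ and
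$$\Delta:=\operatorname{dist}(0,C_r)>\rho'\sqrt\chi/(1-\eta).$$
In particular, $0<\rho<L$. By comparison of volumes, a maximal $\rho$-separated subset of $\nabla f(D_r)$ has at most $(3L/\rho)^n=p/2$ elements. Choose a small rational ball in $D_r$ about a preimage of each, and precede these by further balls in $D_r$ to obtain $p$ balls.

Lemmas 4.6 and 2.4 give infinitely many $k$ for which $X_k$ is full, $P_k\subset C_r$, and every point of $C_r$ is within $\rho'$ of $P_k$. For these $k$, the number $d_k^TH_kd_k$ is at least both $\underline\xi\|d_k\|^2$ and $\Delta^2/\bar\xi$. It is therefore at least $\Delta\|d_k\|/\sqrt\chi$. By (2), every $g\in C_r$ satisfies
$$g^Td_k\le-d_k^TH_kd_k+\rho'\|d_k\|\le-\eta\,d_k^TH_kd_k.$$
This contradicts Lemma 4.5. ∎

We next apply Theorem 4.2 to the two strategies of [6, Section 3]. Both start each iteration from $\mu_kI$, with $\mu_k$ in a fixed positive interval, and make at most one update per sample point. With finite positive safeguarding constants, both satisfy Assumption 2.2 [6, Theorems 3.3 and 3.6].

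**Corollary 4.7** *Let $p\ge2n$ or $\bar p\ge n+1$. AGS succeeds with probability one in each of the following cases.*

(a) *Matrices satisfying Assumption 2.2 are computed by any rule, and each is used $\lceil n/\bar p\rceil$ iterations later. The identity is used initially.*

(b) *The safeguarded LBFGS strategy of [6, Section 3.1] is used.*

(c) *The safeguarded overestimation strategy of [6, Section 3.2] is used, and either $f$ is convex or, for a fixed $\gamma>0$, updates for points within $\gamma\epsilon_k$ of $x_k$ are skipped.*

*Proof* In (a), the sequence has lag $n$. In the other cases we verify Assumption 4.1 with $\hat H_k=I$.

The LBFGS strategy skips the update for a point $x$ unless
$$(x-x_k)^T(\nabla f(x)-\nabla f(x_k))\ge\gamma\epsilon_k^2,$$
where $\gamma>0$ is fixed. If $X_k\subset\mathbb B_r(x')$ with $r$ small, the left side is at most $4Lr$, where $L$ is a local Lipschitz constant. When $4Lr<\gamma\epsilon'^2$, all updates are skipped and $H_k=\mu_kI$.

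In (c), the added rule has the same effect when $2r<\gamma\epsilon'$. For convex $f$, the overestimation strategy always returns $\mu_kI$ [6, Theorem 3.8]. ∎

Finally, (8) and (17) give the cost of using storage in place of a lag.

**Corollary 4.8** *Let $n\ge4$ and $\tau,\delta\in(0,1)$. Suppose one requires that, for every $L$-Lipschitz $f$ satisfying Assumption 2.1 and every rule with $\|H_k-I\|\le\tau$, almost surely every cluster point $x'$ of the iterates has $\operatorname{dist}(0,\bar\partial f(x'))\le\delta L$. Then $p\ge(c/\delta)^{(n-3)/4}$ is necessary and $p\ge(C/\delta)^n$ is sufficient, where $c,C>0$ depend only on $\tau$, $\eta$ and $\kappa$.*

## 5. Conclusion

Eigenvalue bounds alone do not make a variable metric safe for gradient sampling. The metric can keep selecting a face of the subdifferential that the sample has missed, and no finite storage prevents this. With storage $2n$, fixing the metric $n$ sample points in advance restores convergence at no extra gradient evaluations per iteration, and no smaller lag does so in general. The LBFGS strategy of [6] is protected for a different reason: it returns a multiple of the identity on clustered samples.

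Three questions remain. We have not decided whether lags $n-2$ and $n-1$ can fail with customary line search constants. We have not decided whether the unmodified overestimation strategy converges for non-convex $f$. Finally, our examples do not show whether matrices generated by the particular quasi-Newton formulas of [5,7,8] can behave in this way.
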